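\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Computational Complexity of Reaching Statistical Accuracy\\ with Sub-linear Convergent Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive sample size methods aim to solve an empirical risk minimization (ERM) problem on $N$ points to its statistical accuracy $N^{-\alpha}$ for the price of a few passes over the data. For solvers with a sub-linear rate $T^{-\zeta}$, AlQuabeh, AlBreiki and Azizov obtained such a guarantee from a contraction hypothesis that in fact implies linear convergence. In this paper we remove that hypothesis and determine the true cost. We allow any norm, any compact convex class with Rademacher complexity $O(N^{-\alpha})$, and any convex Lipschitz losses with $\zeta$-H\"older gradients. For all $\alpha\in(0,1/2]$ and $\zeta\in(0,1]$, the worst-case number of gradient evaluations is $\Theta(N+N^{\alpha/\zeta})$. A constant number of passes therefore suffices if and only if $\zeta\ge\alpha$. We first prove the upper bound for a conditional gradient method with growing samples, and then a lower bound for all randomized first-order methods. The two bounds also agree in their dependence on the Lipschitz, smoothness and Rademacher constants, except for a polylogarithmic factor in one term when $\alpha=\zeta/(1+\zeta)$.
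\end{abstract}

\section{Introduction}
A learning algorithm sees only a finite sample, so part of its error cannot be removed by any amount of training. With $N$ examples this part is typically of order $N^{-\alpha}$, where $\alpha$ reflects the size of the hypothesis class. It is called the statistical accuracy, and it is the natural point at which to stop optimizing.

The work needed to get there depends on the regularity of the loss. Without strong convexity, first-order methods converge at a sub-linear rate $T^{-\zeta}$. They need about $N^{\alpha/\zeta}$ iterations, and with full gradients these cost $N^{1+\alpha/\zeta}$ evaluations of individual loss gradients. Adaptive sample size methods try to lower this cost by starting from a small sample and enlarging it geometrically.

The main theorem of AlQuabeh, AlBreiki and Azizov \cite[Theorem 2]{source} states that a constant number of iterations per doubling is enough, which gives $O(N)$ evaluations in total. Its proof assumes that $T$ iterations multiply the \emph{initial optimality gap} by $T^{-\zeta}$. A solver with this property converges linearly if it is restarted every two steps, and no first-order method does so for all smooth convex functions in high dimension \cite{ny}. We ask when the conclusion holds under assumptions on the learning problem alone. We show that the statistical cost $N$ and the optimization cost $N^{\alpha/\zeta}$ can be added instead of multiplied, in every norm, and that their sum is necessary in the worst case.

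Growing samples were combined with linearly convergent Euclidean solvers in \cite{daneshmand,mokhtari}. For Euclidean problems, stochastic gradient descent reaches accuracy $N^{-1/2}$ with $O(N)$ evaluations \cite{ny}, and \cite{ws,vrada} give nearly matching bounds at higher accuracy. In other norms, mirror descent is governed by martingale type \cite{sst}, and \cite{bullins} studies oracle complexity through the sequential fat-shattering dimension. Such sequential quantities can be arbitrarily large for classes of small Rademacher complexity. Mini-batch conditional gradient methods \cite{hazanluo,ghadimi} do not depend on them, but their analysis leads to the product $N^{1+\alpha/\zeta}$. Variance reduction was added to conditional gradients in \cite{hazanluo,yurtsever}. Closest to our algorithm is that of Asi, Feldman, Koren and Talwar \cite{asi}, who introduced a dyadic gradient estimator and obtained a single-pass method for smooth losses in the $\ell_1$ geometry. We use their estimator with different batch sizes. The main new ingredients are a bound on how far the individual gradients move at every time scale (Lemma \ref{lem:path}) and a lower bound showing that the resulting complexity is optimal (Theorem \ref{th:lower}).

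\section{Problem Definition}
Let $\cW$ be a finite-dimensional real vector space with a norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. The hypothesis class $\cH\subset\cW$ is nonempty, compact and convex. For a loss $\ell:\cW\times\mathcal Z\to\mathbb R$ and a distribution $P$ on $\mathcal Z$, the risk is
\[
F(w)=\E_{z\sim P}\,\ell(w,z).
\]
We assume that it is finite, and we let $w^*$ minimize it over $\cH$. If $P$ is the data distribution, $F$ is the expected risk. If $P$ is uniform on a training set $z_1,\dots,z_N$, then $F$ is the empirical risk, and drawing from $P$ means sampling with replacement. Our upper bounds cover both cases.

\subsection{Computational complexity}
A \emph{gradient evaluation} returns $\ell(w,z)$ and $\nabla\ell(w,z)$ for one point $w\in\cW$ and one example $z$. This is our unit of cost. Our algorithm also minimizes one linear function over $\cH$ per iteration, and we report the number of iterations separately. Throughout, $C$ and $c$ are positive constants that depend only on $\alpha$ and $\zeta$ and may change from line to line.

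\subsection{Statistical Error Minimization}
We fix $G,L,R>0$, $\alpha\in(0,1/2]$ and $\zeta\in(0,1]$, and make four assumptions.

\begin{assumption}[Lipschitz Continuity]\label{a:lip}
For all $z$ and all $w\in\cH$, $\|\nabla\ell(w,z)\|_*\le G$.
\end{assumption}
\begin{assumption}[Convexity]\label{a:cvx}
For all $z$, the function $\ell(\cdot,z)$ is convex and differentiable on $\cW$.
\end{assumption}
\begin{assumption}[Smoothness]\label{a:smooth}
For all $z$ and all $w,w'\in\cW$,
\[\|\nabla\ell(w,z)-\nabla\ell(w',z)\|_*\le L\|w-w'\|^\zeta.\]
\end{assumption}
\begin{assumption}[Rademacher Complexity]\label{a:rad}
For all $s\ge1$ and all $x_1,\dots,x_s$ with $\|x_i\|_*\le1$,
\[
\E\max_{w\in\cH}\frac1s\sum_{i=1}^s\sigma_i\ip{x_i}{w}\le Rs^{-\alpha},
\]
where the $\sigma_i$ are independent uniform signs.
\end{assumption}

With the Euclidean norm and $\zeta=1$, the first three assumptions correspond to those of \cite{source}. In general, $T^{-\zeta}$ is the rate of the conditional gradient method with exact gradients under Assumption \ref{a:smooth} \cite{nesterov}. Assumption \ref{a:rad} replaces the uniform convergence bound used in \cite{source}, and it concerns linear functions only. The statistical accuracy is
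\[V_N=GRN^{-\alpha}.\]

Let $Q_N(\epsilon)$ be the number of gradient evaluations that the best randomized algorithm needs, in expectation and on the worst training set of $N$ losses, to return $\hat w\in\cH$ with expected excess empirical risk at most $\epsilon$. We take the worst case over all spaces and classes satisfying Assumption \ref{a:rad}. The algorithm knows the space, the class and all constants. Our goal is to determine $Q_N(V_N)$.

\section{Methodology}
The answer is expressed through a statistical scale and an optimization scale,
\[
N_\epsilon=\Big(\frac{GR}{\epsilon}\Big)^{1/\alpha},\qquad
T_\epsilon=\Big(\frac{LR^{1+\zeta}}{\epsilon}\Big)^{1/\zeta}.
\]
Their interaction depends on how $\alpha$ compares with $\beta=\zeta/(1+\zeta)$. For $x\ge1$ let
\[
\Lambda(x)=\begin{cases}
x^{1-\alpha/\beta}&\text{if }\alpha<\beta,\\
(1+\log_2x)^{1+1/\alpha}&\text{if }\alpha=\beta,\\
1&\text{if }\alpha>\beta.
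\end{cases}
\]
This function is nondecreasing, with $1\le\Lambda(x)\le Cx$ and $\Lambda(2x)\le C\Lambda(x)$. We also write $q=1/\beta\ge2$.

Gradient errors are measured in the seminorm
\[\|x\|_\cH=\max_{v,v'\in\cH}\ip{x}{v-v'}.\]
Assumption \ref{a:rad} says that $\E\|\sum_{i\le s}\sigma_ix_i\|_\cH\le2Rs^{1-\alpha}$ whenever $\|x_i\|_*\le1$. The case $s=1$ shows that $\cH$ has diameter at most $2R$. The first lemma extends the assumption to vectors of unequal length. It follows Pisier's argument that equal-norm type 2 implies type 2 (see \cite{james}).

\begin{lemma}\label{lem:sample}
If $X_1,\dots,X_b$ are independent copies of a square-integrable random vector $X\in\cW^*$, then
\[
\E\Big\|\frac1b\sum_{i=1}^bX_i-\E X\Big\|_\cH\le14Rb^{-\alpha}\big(\E\|X\|_*^2\big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Fix $x_1,\dots,x_b$, not all zero. Put $d^2=b^{-1}\sum_i\|x_i\|_*^2$ and $m_i=\lfloor\|x_i\|_*^2/d^2\rfloor+1$, so that $\sum_im_i\le2b$. Replace $x_i$ by $m_i$ copies of $x_i/\sqrt{m_i}$, each of norm at most $d$. Let $\eta_i$ be a sum of $m_i$ independent signs divided by $\sqrt{m_i}$, independently for each $i$. Assumption \ref{a:rad} gives
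\[\E\Big\|\sum_i\eta_ix_i\Big\|_\cH\le4Rd\,b^{1-\alpha}.\]
Since $\E\eta_i^2=1$ and $\E\eta_i^4\le3$, H\"older's inequality gives $\E|\eta_i|\ge1/\sqrt3$. The function $a\mapsto\E\|\sum_i\sigma_ia_ix_i\|_\cH$ is convex and even in each coordinate, hence nondecreasing in each $|a_i|$. As $\eta_i$ has the law of $\sigma_i|\eta_i|$, Jensen's inequality yields
\[\E\Big\|\sum_i\sigma_ix_i\Big\|_\cH\le4\sqrt3\,Rd\,b^{1-\alpha}.\]
Now take $x_i=X_i$. Symmetrization costs a factor $2$, we have $\E d\le(\E\|X\|_*^2)^{1/2}$, and $8\sqrt3<14$.
\end{proof}

We also need the standard co-coercivity inequality, which underlies variance reduction \cite{svrg}. Write $D_f(w,w')=f(w)-f(w')-\ip{\nabla f(w')}{w-w'}$. If $f$ is convex and $D_f(w,w')\le\frac{L}{1+\zeta}\|w-w'\|^{1+\zeta}$ on all of $\cW$, then
\begin{equation}\label{eq:coco}
\|\nabla f(w)-\nabla f(w')\|_*^q\le qL^{1/\zeta}D_f(w,w').
\end{equation}
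Indeed, let $\psi=D_f(\cdot,w')\ge0$ and $d=\|\nabla\psi(w)\|_*$. A steepest descent step of length $s$ from $w$ gives $0\le\psi(w)-sd+\frac L{1+\zeta}s^{1+\zeta}$, and $s=(d/L)^{1/\zeta}$ gives \eqref{eq:coco}.

Every loss satisfies this hypothesis by Assumptions \ref{a:cvx} and \ref{a:smooth}. Hence the pseudometric
\[\rho(w,w')=\big(\E_{z\sim P}\|\nabla\ell(w,z)-\nabla\ell(w',z)\|_*^q\big)^{1/q}\]
obeys
\begin{equation}\label{eq:rho}
\rho(w,w')^q\le\lambda D_F(w,w'),\qquad\lambda=qL^{1/\zeta}.
\end{equation}

\subsection{Adaptive Sample Size}
As in \cite{mokhtari,source}, the method runs in stages, each starting from the output of the previous one. Within a stage, the full sample size $n$ is used only occasionally. The other iterations correct an earlier gradient estimate with a smaller sample.

A stage takes a point $w_0\in\cH$ and three powers of two $B,n,T$ with $1\le B\le n\le BT$ and $T\ge4$. Write $n=B2^J$ and $\gamma=4/T$. The batch sizes are $b_J=n$ and
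\[
b_k=\lceil B2^k\pi_k\rceil,\qquad
\pi_k=\max\Big\{\frac1{(k+1)^2},\frac1{(J-k)^2},\frac1J\Big\},\qquad0\le k<J.
\]
The \emph{level} $k(t)$ of a time $t\in\{0,\dots,T-1\}$ is the largest $k\le J$ such that $2^k$ divides $t$. At time $t$, with $k=k(t)$, we draw a fresh batch $S_t$ of $b_k$ independent examples from $P$ and set
\begin{equation}\label{eq:est}
g_t=\begin{cases}
\displaystyle\frac1n\sum_{z\in S_t}\nabla\ell(w_t,z)&\text{if }k=J,\\[3ex]
\displaystyle g_{t-2^k}+\frac1{b_k}\sum_{z\in S_t}\big(\nabla\ell(w_t,z)-\nabla\ell(w_{t-2^k},z)\big)&\text{if }k<J.
\end{cases}
\end{equation}
We then take the conditional gradient step
\begin{equation}\label{eq:step}
v_t\in\argmin_{v\in\cH}\ip{g_t}{v},\qquad w_{t+1}=(1-\gamma)w_t+\gamma v_t.
\end{equation}
The stage returns $w_T$. There are $T/2^J$ times of level $J$ and $T/2^{k+1}$ times of level $k<J$. Since $\sum_k\pi_k<5$, the number of gradient evaluations is at most
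\begin{equation}\label{eq:cost}
BT+2\sum_{k<J}\frac T{2^{k+1}}(B2^k\pi_k+1)\le8BT.
\end{equation}

For the analysis, define
\[
\Delta_t=F(w_t)-F(w^*),\qquad
\delta_t=\|g_t-\nabla F(w_t)\|_\cH+4LR^{1+\zeta}\gamma^\zeta,
\]
and put $Y=\gamma\sum_{t<T}\delta_t$ and $U=\Delta_0+Y$. Smoothness alone bounds the change of the gradients over $\tau$ steps by $L(2R\gamma\tau)^\zeta$, however good the starting point is. The next lemma gives a bound that improves with the warm start, at all time scales at once.

\begin{lemma}\label{lem:path}
For every realization of the batches, $\Delta_T\le(1-\gamma)^T\Delta_0+Y$. Moreover, for every divisor $\tau$ of $T$,
\begin{equation}\label{eq:path}
\frac\tau T\sum_{i=1}^{T/\tau}\rho(w_{(i-1)\tau},w_{i\tau})\le7\Big(\frac{L^{1/\zeta}U\tau}{T}\Big)^\beta.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Gamma_t=\max_{v\in\cH}\ip{\nabla F(w_t)}{w_t-v}$. Convexity gives $\Gamma_t\ge\Delta_t\ge0$. The choice of $v_t$ gives
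\[\ip{\nabla F(w_t)}{v_t-w_t}\le-\Gamma_t+\|g_t-\nabla F(w_t)\|_\cH.\]
Together with smoothness and $\|v_t-w_t\|\le2R$, this implies
\begin{equation}\label{eq:descent}
\Delta_{t+1}\le\Delta_t-\gamma\Gamma_t+\gamma\delta_t.
\end{equation}
The first claim follows from $\Gamma_t\ge\Delta_t$. Summing \eqref{eq:descent} also gives
\begin{equation}\label{eq:budget}
\max_{t\le T}\Delta_t\le U,\qquad\gamma\sum_{t<T}\Gamma_t\le U.
\end{equation}
For $s<t$ we have $w_t=(1-\theta)w_s+\theta v$, where $v\in\cH$ and $\theta=1-(1-\gamma)^{t-s}\le\gamma(t-s)$. Therefore
\begin{equation}\label{eq:breg}
D_F(w_t,w_s)=\Delta_t-\Delta_s+\theta\ip{\nabla F(w_s)}{w_s-v}
\le\gamma\sum_{j=s}^{t-1}\delta_j+\gamma(t-s)\Gamma_s.
\end{equation}

By \eqref{eq:budget}, $\Gamma_s$ is small on average, but it may be large at the multiples of $\tau$. We therefore compare both ends of each window with a good point of the preceding window. Let $I_i=\{(i-1)\tau,\dots,i\tau-1\}$. For $i\ge2$, choose $s\in I_{i-1}$ with the smallest $\Gamma_s$. For both $t=(i-1)\tau$ and $t=i\tau$ we have $0<t-s\le2\tau$, so \eqref{eq:breg} gives
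\[
D_F(w_t,w_s)\le U_i:=\gamma\sum_{j\in I_{i-1}\cup I_i}\delta_j+2\gamma\sum_{j\in I_{i-1}}\Gamma_j.
\]
By \eqref{eq:rho} and the triangle inequality, $\rho(w_{(i-1)\tau},w_{i\tau})^q\le2^q\lambda U_i$. By \eqref{eq:budget}, $\sum_{i\ge2}U_i\le2Y+2U\le4U$.

For the first window we compare with $w^*$. Optimality of $w^*$ gives $D_F(w_t,w^*)\le\Delta_t\le U$, and so $\rho(w_0,w_\tau)^q\le2^q\lambda U$. In total,
\[\sum_{i=1}^{T/\tau}\rho(w_{(i-1)\tau},w_{i\tau})^q\le5\cdot2^q\lambda U.\]
The power mean inequality gives \eqref{eq:path}, because $2(5q)^{1/q}\le2\sqrt{10}<7$ for $q\ge2$.
\end{proof}

We can now relate the solutions of consecutive stages. The following theorem takes the place of the contraction assumed in \cite{source}.

\begin{theorem}\label{th:stage}
Under Assumptions \ref{a:lip}--\ref{a:rad}, a stage started at any $w_0\in\cH$ satisfies
\[
\E\Delta_T\le\frac14\Delta_0+C\cE,\qquad
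\cE=\cE(B,n,T):=GRn^{-\alpha}+LR^{1+\zeta}\Big(\frac{1+\Lambda(n)/B}{T}\Big)^\zeta.
\]
If $T=4$, the term $\Delta_0/4$ can be omitted.
\end{theorem}
\begin{proof}
Let $\xi_t$ be the batch average in \eqref{eq:est} minus its conditional mean given the past. Apply Lemma \ref{lem:sample} conditionally on the past. Since $q\ge2$,
\begin{equation}\label{eq:xi}
\E\|\xi_t\|_\cH\le\begin{cases}
14GRn^{-\alpha}&\text{if }k(t)=J,\\
14Rb_k^{-\alpha}\,\E\rho(w_{t-2^k},w_t)&\text{if }k(t)=k<J.
\end{cases}
\end{equation}
Unrolling \eqref{eq:est} shows that $g_t-\nabla F(w_t)$ is the sum of those $\xi_s$ for which $s\le t<s+2^{k(s)}$. Hence
\begin{equation}\label{eq:Y}
Y\le64LR^{1+\zeta}T^{-\zeta}+\frac4T\sum_{s<T}2^{k(s)}\|\xi_s\|_\cH.
\end{equation}
Group this sum by level. For a level $k<J$, use \eqref{eq:xi}, Lemma \ref{lem:path} with $\tau=2^k$, and $\E[U^\beta]\le(\E U)^\beta$. This gives
\[
\E Y\le C\cE+CR\Big(\frac{L^{1/\zeta}\,\E U}{BT}\Big)^\beta\,\Sigma,
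\qquad\Sigma=\sum_{k<J}(B2^k)^{\beta-\alpha}\pi_k^{-\alpha}.
\]
Each of the three terms defining $\pi_k$ handles one case:
\[
\Sigma\le\begin{cases}
n^{\beta-\alpha}\sum_{j\ge1}2^{-j(\beta-\alpha)}j^{2\alpha}&\text{if }\alpha<\beta,\\
J^{1+\alpha}&\text{if }\alpha=\beta,\\
\sum_{k\ge0}2^{-k(\alpha-\beta)}(k+1)^{2\alpha}&\text{if }\alpha>\beta.
\end{cases}
\]
Thus $\Sigma\le C\Lambda(n)^\beta$. Since $1-\beta=1/(1+\zeta)$,
\[
R\Big(\frac{L^{1/\zeta}\Lambda(n)}{BT}\Big)^\beta
=\Big[LR^{1+\zeta}\Big(\frac{\Lambda(n)}{BT}\Big)^\zeta\Big]^{1-\beta}\le\cE^{1-\beta}.
\]
Young's inequality now yields
\[
\E Y\le C\cE+C\cE^{1-\beta}(\E U)^\beta\le C\cE+\tfrac18(\Delta_0+\E Y).
\]
The variable $Y$ is bounded by Assumption \ref{a:lip}, so we may rearrange to get $\E Y\le\Delta_0/7+C\cE$. The first claim follows from Lemma \ref{lem:path}, since $(1-\gamma)^T+1/7\le e^{-4}+1/7<1/4$.

If $T=4$, then $\gamma=1$ and $\Delta_T\le Y$. Inserting $\rho\le L(2R)^\zeta$ into \eqref{eq:xi} and \eqref{eq:Y} gives $\E Y\le C(GRn^{-\alpha}+LR^{1+\zeta})\le C\cE$.
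\end{proof}

\subsection{Computational Complexity}
Algorithm \ref{alg} doubles the length of the stages. The sample size doubles with it until it reaches a cap $\bar n$.

\begin{algorithm}[h]
\caption{Adaptive Sample Size Conditional Gradient}\label{alg}
\begin{algorithmic}
\Require any $w\in\cH$; powers of two $B\le\bar n$ and $\bar T\ge4$
\For{$T=4,8,16,\dots,\bar T$}
\State $n\gets\min(BT,\bar n)$
\State run the stage \eqref{eq:est}--\eqref{eq:step} from $w_0=w$ with parameters $B,n,T$
\State $w\gets w_T$
\EndFor
\State \Return $\hat w=w$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Under Assumptions \ref{a:lip}--\ref{a:rad}, Algorithm \ref{alg} makes at most $2\bar T$ iterations and $16B\bar T$ gradient evaluations, and
\begin{equation}\label{eq:final}
\E F(\hat w)-F(w^*)\le C\,\cE\big(B,\min(B\bar T,\bar n),\bar T\big).
\end{equation}
For every $0<\epsilon\le GR$, its parameters can be chosen so that the expected error is at most $\epsilon$, the number of iterations is at most $C(1+T_\epsilon)$, and the number of gradient evaluations is at most
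\[C\big(N_\epsilon+T_\epsilon\Lambda(N_\epsilon)\big).\]
\end{theorem}
\begin{proof}
The first two counts follow from \eqref{eq:cost} by summing a geometric series. Let $\cE_T$ be the value of $\cE$ in the stage of length $T$, and let $C_0$ be the constant of Theorem \ref{th:stage}. From one stage to the next, $n$ stays fixed or doubles. As $\Lambda$ is nondecreasing, $\cE_{T/2}\le2\cE_T$.

We claim that the expected error after the stage of length $T$ is at most $2C_0\cE_T$. For $T=4$ this follows from the last part of Theorem \ref{th:stage}. For larger $T$, induction bounds the error by
\[\tfrac14\cdot2C_0\cE_{T/2}+C_0\cE_T\le2C_0\cE_T.\]
This proves \eqref{eq:final}.

For a constant $C_1\ge1$, choose in turn the smallest powers of two with
\[
\bar n\ge C_1N_\epsilon,\qquad\bar T\ge4+C_1T_\epsilon,\qquad
B\ge\min\{\bar n,\ \Lambda(\bar n)+\bar n/\bar T\}.
\]
Then $B\le\bar n\le B\bar T$. Also $\Lambda(\bar n)/B\le C$ independently of $C_1$, because $\Lambda(x)\le Cx$. The right side of \eqref{eq:final} is thus at most $C(C_1^{-\alpha}+C_1^{-\zeta})\epsilon$, which is at most $\epsilon$ for a large enough $C_1=C_1(\alpha,\zeta)$. Finally, $\bar T\le C(1+T_\epsilon)$ and
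\[
16B\bar T\le32\big(\bar n+\bar T\Lambda(\bar n)\big)\le C\big(N_\epsilon+T_\epsilon\Lambda(N_\epsilon)\big).\qedhere
\]
\end{proof}

The number of iterations has the same order as the bound for conditional gradients with exact gradients. If only gradient evaluations matter, no tuning is needed. Take $B=1$ and $\bar n\in[N,2N)$. The iterates then do not depend on the norm or on $G,L,R,\alpha,\zeta$. By \eqref{eq:final}, the expected error is at most $CV_N$ after every stage of length $T\ge2N+T_{V_N}\Lambda(N)$.

\subsection{Lower Bound}
The next theorem applies to every randomized algorithm. The algorithm may choose examples adaptively, query points outside $\cH$, and compute without limit between queries.

\begin{theorem}\label{th:lower}
For all $G,L,R>0$, $N\ge1$ and $V_N/200\le\epsilon\le GR/200$,
\[
Q_N(\epsilon)\ge c\Big(N_\epsilon+T_\epsilon N_\epsilon^{\max\{0,\,1-\alpha/\beta\}}\Big).
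\]
\end{theorem}

The proof uses smoothed maxima of shifted coordinates, as in \cite{ny,gn}, and independent subproblems for different examples, as in \cite{ws}. A radial term controls distant queries, in the spirit of \cite{dg}. Pairwise smooth maxima also appear in \cite{bai}. Here the coordinates are hidden along a path in a tree, which keeps the Rademacher complexity small, and the smoothing is one-sided, which avoids a logarithmic loss.

\begin{proof}
Let $m_*=\lfloor(GR/(200\epsilon))^{1/\alpha}\rfloor$. Then $1\le m_*\le N$ and $m_*\ge cN_\epsilon$. Fix an integer $m\in[1,m_*]$ and put
\[
r=\frac{R}{3m^\alpha},\qquad A=32\epsilon,\qquad
K=\max\Big\{1,\Big\lfloor\Big(\frac{Lr^{1+\zeta}}{65A}\Big)^{1/\zeta}\Big\rfloor\Big\},\qquad M=512mK^3.
\]
We show that $mK/4$ evaluations do not suffice. Since $mK\ge c(m+T_\epsilon m^{1-\alpha/\beta})$, the better of the choices $m=1$ and $m=m_*$ then proves the theorem.

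\emph{Step 1: the class.} Take the complete $M$-ary tree of depth $K$, with one coordinate for each node other than the root. Let $\cM$ be the convex hull of the indicator vectors of root-to-leaf paths. The space $\cW$ consists of $m$ copies of these coordinates, written $w=(w^{1},\dots,w^{m})$. Set
\[
\|w\|=\max\big\{\|w\|_\infty,\ \|w\|_2/\sqrt{mK}\big\},\qquad\cH=r\cM^m.
\]
Note that $\|w\|\le r$ on $\cH$.

We check Assumption \ref{a:rad}. The quantity $\E\max_{w\in\cH}\sum_{i\le s}\sigma_i\ip{x_i}{w}$ is convex in each $x_i$. The dual unit ball is the convex hull of the signed coordinate vectors and the Euclidean ball of radius $(mK)^{-1/2}$. So we may assume that every $x_i$ is of one of these two kinds. By Cauchy--Schwarz, those of the second kind contribute at most $r\sqrt s$.

Suppose that $s_j$ coordinate vectors belong to tree $j$, and absorb their signs into the $\sigma_i$. Number the leaves from left to right, and let $[l_i,l_i']$ be the interval of leaves below the node of $x_i$. The signed sum along the path to leaf $l$ is
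\[\sum_{i:\,l_i\le l}\sigma_i-\sum_{i:\,l_i'<l}\sigma_i.\]
Each term is a partial sum of independent signs in a fixed order. By L\'evy's inequality, the expected maximum over $l$ is at most $2\sqrt{s_j}$. Since $\sum_j\sqrt{s_j}\le\sqrt{ms}$, the total is at most $3r\sqrt{ms}$. It is also at most $rs$. After division by $s$, it is therefore at most
\[3r\min\{1,\sqrt{m/s}\}\le3r(m/s)^\alpha=Rs^{-\alpha}.\]

\emph{Step 2: the losses.} Fix a path $p_1,\dots,p_K$ in one tree, with $p_t$ at depth $t$. For a vector $u$ indexed by the nodes of that tree, define
\[
\omega(u)=\frac1{8K}\sqrt{1+\frac{\|u\|_2^2}{mK}},\qquad a_t(u)=-u(p_t)+(K-t)\,\omega(u).
\]
Let $\phi(x)=\int_0^{x_+}(1-e^{-4Ky})\,dy$, where $x_+=\max(x,0)$, and set
\[h_K=a_K,\qquad h_t=a_t+\phi(h_{t+1}-a_t)\quad(t<K).\]
These functions are continuously differentiable. Since $x_+-\frac1{4K}\le\phi(x)\le x_+$,
\begin{equation}\label{eq:sandwich}
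h_t\le\max_{s\ge t}a_s,\qquad h_1\ge a_K-\tfrac14.
\end{equation}

Restrict these functions to a line in $\cW$ whose direction has norm one, and use primes for derivatives along it. Then $|a_t'|\le2$ and $0\le a_t''\le1$. We show by backward induction that $h_t'$ is Lipschitz, with $|h_t'|\le2$ and $0\le h_t''\le65K$ almost everywhere. This is clear for $t=K$. For $t<K$, let $\theta=1-\exp(-4K(h_{t+1}-a_t)_+)\in[0,1)$. Then
\begin{align*}
h_t'&=(1-\theta)a_t'+\theta h_{t+1}',\\
h_t''&=(1-\theta)a_t''+\theta h_{t+1}''+\theta'\,(h_{t+1}'-a_t')\quad\text{almost everywhere}.
\end{align*}
Almost everywhere, $\theta'$ equals either $0$ or $4K(1-\theta)(h_{t+1}'-a_t')$. The last term above thus lies in $[0,64K(1-\theta)]$. Hence
\[0\le h_t''\le(1-\theta)(1+64K)+65K\theta\le65K,\]
which completes the induction.

So $h_1$ is convex and $2$-Lipschitz, and $D_{h_1}(u,u')\le\frac{65K}2\|u-u'\|^2$. By \eqref{eq:coco} with exponent $1$ and constant $65K$, its gradient is $65K$-Lipschitz.

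Choose an independent uniform path in each tree $j$, and let $f_j(w)=A\,h_1(w^{j}/r)$ be built from that path. Then $\|\nabla f_j\|_*\le2A/r=192\epsilon m^\alpha/R\le G$, and
\[
\|\nabla f_j(w)-\nabla f_j(w')\|_*\le\frac Ar\min\Big\{4,\frac{65K\|w-w'\|}r\Big\}
\le\frac{65AK^\zeta}{r^{1+\zeta}}\|w-w'\|^\zeta.
\]
If $K\ge2$, the last constant is at most $L$. If $K=1$, then $f_j$ is linear. Assumptions \ref{a:lip}--\ref{a:smooth} hold in both cases.

The training set consists of $\lfloor N/m\rfloor$ copies of each $f_j$, padded with zero losses. Each $f_j$ has weight at least $1/(2m)$ in the empirical risk.

\emph{Step 3: a query reveals little.} Say that a node \emph{blocks} $u$ if $|u(p)|\le\omega(u)/2$ for every $p$ in its subtree, the node itself included. If $p_t$ blocks $u$, then for all $s>t$,
\[a_s(u)\le(K-t-\tfrac12)\,\omega(u)\le a_t(u).\]
Both $\phi$ and $\phi'$ vanish on $(-\infty,0]$. By \eqref{eq:sandwich}, $h_t$ and $a_t$ therefore have the same value and gradient at $u$. The value and gradient of $h_1$ at $u$ are then determined by $p_1,\dots,p_t$.

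For any $u$, at most $4\|u\|_2^2/\omega(u)^2\le256mK^3=M/2$ coordinates exceed $\omega(u)/2$ in absolute value. Thus at least half of the children of any internal node block $u$.

We give the algorithm a stronger oracle. On a query of $f_j$ at $w$, it reveals further nodes of path $j$, one at a time, until a newly revealed node blocks $w^{j}/r$ or the whole path is known. The revealed nodes determine the true answer. Given the past, each new node is uniform among the children of the previous one, so a query reveals at most two nodes in conditional expectation. If the expected number of queries is at most $mK/4$, at most $mK/2$ nodes are revealed in expectation. The expected number of fully revealed paths is then at most $m/2$.

\emph{Step 4: the error.} Let $\hat w\in\cH$ be the output, and condition on the algorithm's randomness and everything revealed. Suppose that path $j$ is not fully known, and put $\hat u=\hat w^{j}/r\in\cM$. The leaf $p_K$ is uniform on at least $M$ leaves, while the leaf coordinates of $\hat u$ are nonnegative and sum to one. By \eqref{eq:sandwich}, the conditional expectation of $h_1(\hat u)$ is at least $-1/M-1/4\ge-1/2$.

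At the indicator $u^*$ of the path we have $\omega(u^*)\le1/(4K)$, so \eqref{eq:sandwich} gives $h_1(u^*)\le-3/4$. The conditional expected excess of $f_j$ is therefore at least $A/4$.

Since $\cH$ is a product, the excess empirical risk is the weighted sum of the nonnegative excesses of the $f_j$. Its expectation is at least
\[\frac1{2m}\cdot\frac m2\cdot\frac A4=2\epsilon>\epsilon.\qedhere\]
\end{proof}

Together, Theorems \ref{th:upper} and \ref{th:lower} give the cost of statistical accuracy.

\begin{corollary}\label{cor}
Let $N\ge200^{1/\alpha}$ and $\kappa=(LR^\zeta/G)^{1/\zeta}$. With constants depending only on $\alpha$ and $\zeta$,
\[
Q_N(V_N)=\begin{cases}
\Theta\big(N+\kappa N^{1-\alpha}\big)&\text{if }\alpha<\beta,\\
\Theta\big(N+\kappa N^{\alpha/\zeta}\big)&\text{if }\alpha>\beta.
\end{cases}
\]
If $\alpha=\beta$, then
\[c\big(N+\kappa N^{1-\alpha}\big)\le Q_N(V_N)\le C\big(N+\kappa N^{1-\alpha}\log^{1+1/\alpha}N\big).\]
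In particular, for fixed $G,L,R$ and every $\alpha\in(0,1/2]$ and $\zeta\in(0,1]$,
\[Q_N(V_N)=\Theta\big(N+N^{\alpha/\zeta}\big).\]
\end{corollary}
\begin{proof}
The accuracy $\epsilon=V_N$ lies in the range of both theorems, and it gives $N_\epsilon=N$ and $T_\epsilon=\kappa N^{\alpha/\zeta}$. The first two displays follow from $\alpha/\zeta+1-\alpha/\beta=1-\alpha$. For the last one, only $\alpha\le\beta$ needs comment. There $\alpha<\zeta$, so $N+N^{\alpha/\zeta}=\Theta(N)$, and the terms containing $\kappa$ are $o(N)$.
\end{proof}

\section{Examples}
Consider first smooth losses, $\zeta=1$, as in \cite{source}. Here $\beta=1/2$ and $\kappa=LR/G$. For $\alpha<1/2$, the optimal number of passes is
\[\frac{Q_N(V_N)}N=\Theta\big(1+\kappa N^{-\alpha}\big).\]
A constant number of passes is thus enough even when $\kappa$ grows like $N^\alpha$, and not beyond that. For comparison, take $\kappa\ge1$. The standard bound for full-batch conditional gradients is of order $\kappa N^{\alpha}$ passes. Analyzing the dyadic estimator through the distance between iterates, in place of Lemma \ref{lem:path}, leads to about $\kappa^{1/\alpha}$ passes.

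Next, let $\cH$ be the convex hull of a class of $\{0,1\}$-valued functions of VC dimension $v\ge1$ on a finite domain, with the supremum norm. Assumption \ref{a:rad} holds with $\alpha=1/2$ and $R=O(\sqrt v)$, whatever the size of the domain \cite{bbl}. No comparable online regret bound exists, already for thresholds \cite{littlestone}. For any convex losses with $G=L=\zeta=1$, Theorem \ref{th:upper} gives accuracy $O(\sqrt{v/N})$ with $O(\sqrt{vN})$ iterations and $O(N+\sqrt{vN}\log^3N)$ gradient evaluations. The mini-batch bound is of order $N\sqrt{vN}$.

Finally, let $P$ be the data distribution, and suppose that $N\ge64$ independent examples are available. Take $B=1$ and $\bar n=\bar T\in(N/32,N/16]$. The algorithm uses each example in at most one batch, and \eqref{eq:final} bounds its excess expected risk by
\[C\Big(GRN^{-\alpha}+LR^{1+\zeta}\big(\Lambda(N)/N\big)^\zeta\Big).\]
For fixed constants and $\zeta\ge\alpha$ this is $O(V_N)$. One pass then reaches statistical accuracy for the expected risk itself, with no uniform convergence assumption on the losses.

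\section{Discussion}
This paper determines when an adaptive sample size brings a sub-linear convergent method to statistical accuracy at linear cost. The $O(N)$ conclusion of \cite{source} holds without a contraction hypothesis, in every norm, whenever $\zeta\ge\alpha$. This includes all smooth losses. When $\zeta<\alpha$, no first-order method achieves it in general, and $\Theta(N^{\alpha/\zeta-1})$ passes are necessary and sufficient.

The results have three limits. First, the lower bound is a worst case over geometries and uses a very large dimension. Particular geometries can be easier: on a Euclidean ball, stochastic gradient descent already needs only $O(N)$ evaluations, and we do not improve that count. Second, we count gradient evaluations and linear minimizations, whose arithmetic cost depends on the class. Third, on the curve $\alpha=\zeta/(1+\zeta)$, which contains the case $\alpha=1/2$, $\zeta=1$, our bounds differ by a factor $\log^{1+1/\alpha}N$ in the term containing $\kappa$. This matters only when $\kappa$ is at least of order $N^\alpha/\log^{1+1/\alpha}N$, and we do not know whether the factor is needed.

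\section*{Acknowledgments}
This work takes up the question posed in \cite{source}, which builds on \cite{mokhtari}.

\end{document}
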